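# On the Cost of Evidence: Sharp Complexity Thresholds for Linear Models with Many Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The evidence approximation fixes hyperparameters at their most probable values instead of integrating them out, and it is usually regarded as a shortcut. This paper determines when it is one, in the sense of worst-case complexity. The model is linear in its weights, the noise is gaussian with known variance, and there are many weight groups of a fixed size, each with its own weight-decay hyperparameter. Three calculations are compared: the evidence estimate, the exact posterior mean, and the exact MAP estimate. Applied to a single group, each is a scalar shrinkage rule, with some greatest slope σ. Suppose the Gram matrix has its spectrum in [1/κ, 1]. Under mild conditions on the hyperprior, each calculation takes polynomial time if (1 − 1/κ)σ < 1, given its scalar rule and allowing randomization for the mean. Each is NP-hard even to approximate if (1 − 1/κ)σ > 1. For unrestricted evidence maximization the threshold is κ = 2. With one weight per group and a flat hyperprior whose cut-offs are within a factor of two, both exact calculations are tractable for every κ, while the evidence approximation to them is NP-hard beyond an explicit κ. With a flat hyperprior running from zero to a large cut-off, the order is reversed.

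## 1 EVIDENCE AS A SHORTCUT

A Bayesian who uses weight decay seldom knows how strong it should be. One remedy is to put a prior on the decay constant α and integrate α out. Another is the evidence procedure (MacKay 1992), which finds the most probable α and treats it as known.

Wolpert (1993) observed that for the usual priors the integral has a closed form, and concluded that the exact calculation is the cheaper of the two. The exchange that followed was mostly about accuracy (MacKay 1999). Under the name of empirical Bayes, the evidence procedure is still viewed as a computational device for approximating a Bayesian answer (Rizzelli et al. 2024).

Neither view of the cost is self-evident. A closed-form posterior must still be maximized or averaged, and the evidence must be maximized too. In a linear model with one or two hyperparameters, these tasks reduce to a low-dimensional search or quadrature. The question becomes serious when every group of weights has its own α, as in automatic relevance determination and sparse Bayesian learning (Tipping 2001). This paper shows that in that setting one criterion separates the tractable cases from the NP-hard ones, for the exact and approximate calculations alike.

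Parts of the tractable side are known. For the posterior mean, the gaussian decomposition used below is that of Bauerschmidt and Bodineau (2019). Bruna and Han (2024) and Montanari and Wu (2024) obtained samplers for linear models under essentially the sufficient condition used here. For the MAP estimate the algorithm is iterative shrinkage (Figueiredo and Nowak 2003). I claim no novelty for those two algorithms.

For the evidence, Seeger and Nickisch (2011) showed that a variational problem of the same form is convex when the underlying weight penalty is convex. This excludes flat hyperpriors. Ament et al. (2024) made a related marginal likelihood concave by a change of variables, under conditions which involve the size of the data. The Cholesky parameterization used below is borrowed from Challis and Barber (2013).

On the intractable side, MAP estimation with concave penalties is known to be hard when the spectrum is unrestricted (Chen et al. 2019). A sharp spectral threshold is known for ±1 spins. Kunisky (2024) gave evidence for it under an average-case conjecture, and Galanis et al. (2024) proved NP-hardness. The reduction below follows the plan of that last paper and of Sly (2010), in which two phases of a large block encode a Boolean variable.

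What is new, to my knowledge, is both sides of the threshold for the evidence, the matching hardness of the exact calculations for general priors, and the resulting comparison. Section 2 puts the three calculations in a common form. Sections 3 and 4 establish the two sides of the threshold. Section 5 evaluates the thresholds and compares them. The appendix shows that hardness can survive when the noise in the data is truly gaussian.

## 2 THE THREE CALCULATIONS

Let $X$ be the $m\times N$ matrix of values of $N$ fixed basis functions at the $m$ training inputs. The model for the outputs is $y=Xw$ plus standard gaussian noise. Write $A=X^TX$ and $z=X^Ty$. Up to a constant, the log likelihood is
$$\ell(w)=z\cdot w-\tfrac12 w^TAw .$$
The weights form $k$ groups $w_1,\dots,w_k$ of size $d$, so $N=kd$. Given $\alpha=(\alpha_1,\dots,\alpha_k)$ the groups are independent, and $w_i$ is a centered gaussian with covariance $I/\alpha_i$. The value $\alpha_i=\infty$ means $w_i=0$. The $\alpha_i$ are i.i.d. under the hyperprior. The hyperprior and $d$ are fixed, and the input is a rational pair $(X,y)$ of any size.

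For $1<\kappa\le\infty$, let $\mathcal D_\kappa$ be the class of inputs for which the spectrum of $A$ lies in $[1/\kappa,1]$, and put
$$\rho=1-1/\kappa .$$
The case $\kappa=\infty$ allows more weights than data. The upper bound 1 is a choice of units: an upper bound $\Lambda$ is handled by rescaling the weights, which replaces $\alpha$ by $\alpha/\Lambda$.

Each calculation has an answer $\hat w$ and an associated function $F$ of $z$.

*The exact mean.* The hyperprior is any probability distribution on $(0,\infty]$, and $P(dw)$ is the prior with $\alpha$ integrated out. The answer is the posterior mean, and
$$F(z)=\ln\int e^{\ell(w)}P(dw).$$

*The exact MAP estimate.* Assume also that $E\alpha_i^{d/2}<\infty$. The marginal prior of a group then has a continuous positive density $p$, which is largest at 0. An answer is any maximizer in
$$F(z)=\sup_w\Big[\ell(w)+\sum_i\ln p(w_i)\Big].$$

*The evidence estimate.* The hyperprior is given by a density $h\ge0$ on $(0,\infty]$. Assume that $h$ is bounded, upper semicontinuous and not identically zero. It need not be normalizable. Put
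$$F(z)=\sup_\alpha\Big[\sum_i\ln h(\alpha_i)+\ln\int e^{\ell(w)}P(dw\mid\alpha)\Big]. \tag{1}$$
An answer is the mean, equivalently the mode, of $P(w\mid\alpha',y)$, where $\alpha'$ is any maximizer.

In all three cases $F$ is convex, and every answer is a subgradient of $F$ at $z$. For the evidence this holds because the bracket in equation 1 is convex in $z$, with gradient $E[w\mid\alpha,y]$.

Now take one group and $A=I$. Then $F(z)=f(|z|)$ for an even convex function $f$, and $f'$ is the scalar shrinkage rule of the calculation. With $s=1/(1+\alpha)\in[0,1)$ and $\eta(s)=\ln h(\alpha)+\frac d2\ln(1-s)$, a gaussian integral gives
$$f_{\rm mean}(x)=\ln E\big[(1-s)^{d/2}e^{sx^2/2}\big],\qquad f_{\rm ev}(x)=\max_s\big[\eta(s)+sx^2/2\big]. \tag{2}$$
The maximum is attained, since $\eta$ is upper semicontinuous and tends to $-\infty$ as $s\to1$.

In all three cases $f(0)\le f(x)\le f(0)+x^2/2$. Additive constants do not affect the answers, so we may subtract $f(0)$ from $f$ and $\eta$, and $kf(0)$ from $F$. Then
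$$0\le f(x)\le x^2/2,\qquad |f'(x)|\le2|x| , \tag{3}$$
where the second bound follows from the first by convexity.

Define $\sigma\in[0,\infty]$ to be the least number for which $\sigma x^2/2-f(x)$ is convex. This is the greatest slope of the scalar rule, and it is infinite if the rule jumps.

For any matrix or vector $Y$ with $N$ rows, let $Y_i$ be the rows belonging to group $i$. Using the Frobenius norm, put
$$R(Y)=\sum_i f(\|Y_i\|).$$
An even convex function of a norm is convex. So if $\sigma<\infty$, both $R$ and $\sigma\|Y\|^2/2-R$ are convex, and therefore $\nabla R$ is $\sigma$-Lipschitz.

For an input in $\mathcal D_\kappa$, factor $I-A=UU^T$, where $U$ is $N\times n$. The operator norm of $U$ is at most $\sqrt\rho$. Define
$$F_0(z)=\sup_{g\in\mathbf R^n}\big[R(z+Ug)-|g|^2/2\big].$$

**Lemma 1:** *(a) For the exact MAP estimate, $F=F_0$.*

*(b) For the exact mean, $F(z)=\ln E\exp R(z+Ug)$, where $g$ is standard gaussian in $\mathbf R^n$.*

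*(c) For the evidence, $F(z)=\sup_{\mu,V}[R(Y)-D(\mu,V)]$. Here $\mu\in\mathbf R^n$, the $n\times n$ matrix $V$ is lower triangular with positive diagonal, and*
$$Y=[\,z+U\mu,\ UV\,],\qquad D(\mu,V)=\tfrac12\big(|\mu|^2+\|V\|^2-n\big)-\sum_j\ln V_{jj}.$$

**Proof:** Write $\ell(w)=z\cdot w-|w|^2/2+|U^Tw|^2/2$. The last term equals both $\max_g[w\cdot Ug-|g|^2/2]$ and $\ln E e^{w\cdot Ug}$. For fixed $g$ the groups decouple, which gives (a) and (b).

The same step shows that the bracket in equation 1 equals
$$\sum_i\eta(s_i)+\ln E\exp\Big(\tfrac12\sum_is_i|(z+Ug)_i|^2\Big). \tag{4}$$
By the Gibbs variational principle, $\ln Ee^\phi$ is the maximum, over distributions of $g$, of the mean of $\phi$ minus the relative entropy to the standard gaussian. The maximizer is the standard gaussian tilted by $e^\phi$. Here that is a nondegenerate gaussian, since every $s_i<1$ and $\rho\le1$. Write its mean as $\mu$ and its covariance as $VV^T$. Its relative entropy is $D(\mu,V)$, so expression 4 equals
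$$\max_{\mu,V}\Big\{\sum_i\big[\eta(s_i)+s_i\|Y_i\|^2/2\big]-D(\mu,V)\Big\}. \tag{5}$$
Maximizing over the $s_i$ before $(\mu,V)$ gives (c). QED.

## 3 BELOW THE THRESHOLD

**Theorem 1:** *Take any of the three calculations, and assume that $\rho\sigma<1$. Then every input in $\mathcal D_\kappa$ has a unique answer. Given a subroutine for $f'$, the answer can be found to within Euclidean distance $\varepsilon$ in time polynomial in the input length, $|z|$, $1/\varepsilon$ and $1/(1-\rho\sigma)$. For the mean the algorithm is randomized and succeeds with probability at least 0.9. The other two algorithms are deterministic.*

**Proof:** Take $U=(I-A)^{1/2}$.

*Evidence.* As a function of $\Theta=[\mu,V]$, the term $R(Y)$ has gradient $U^T\nabla R(Y)$, which is $\rho\sigma$-Lipschitz. Since $D$ is 1-strongly convex, $R(Y)-D$ is strictly concave.

Let $\Pi$ act on a matrix $[\mu,V]$ as follows. It leaves $\mu$ and the entries below the diagonal of $V$ alone, and sets the entries above the diagonal to zero. It replaces each diagonal entry $x$ by $(x+\sqrt{x^2+4})/2$, the positive solution of $v-1/v=x$. The map $\Pi$ is 1-Lipschitz. The stationary points of $R(Y)-D$ are exactly the fixed points of
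$$\Theta\ \longmapsto\ \Pi\big(U^T\nabla R(Y)\big). \tag{6}$$
This map is a contraction with factor $\rho\sigma$. So its iterates converge geometrically to the unique maximizer.

The expression in braces in equation 5 is jointly maximal exactly when $\Theta$ is this fixed point and each $s_i$ attains the maximum defining $f(\|Y_i\|)$. Such $s_i$ exist, and for them $s_iY_i$ is the gradient of $f(\|Y_i\|)$ with respect to $Y_i$. Differentiating expression 4 in $z$ gives $\hat w_i=s_i(z+U\mu)_i$. Thus $\hat w$ is the first column of $\nabla R(Y)$, which is a Lipschitz function of $\Theta$.

*MAP.* In the same way, the maximizer in $F_0$ is the fixed point of the contraction $g\mapsto U^T\nabla R(z+Ug)$, and $\hat w=\nabla R(z+Ug)$.

*Mean.* Let $\nu$ have density proportional to $\exp[R(z+Ug)-|g|^2/2]$. The decomposition in lemma 1(b) gives $\hat w=E_\nu\nabla R(z+Ug)$. The negative log density of $\nu$ has a 1-Lipschitz gradient and is strongly convex with constant $\gamma=1-\rho\sigma$.

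For such a density, run the unadjusted Langevin algorithm for $j$ steps of size $\tau\le1$. Its quadratic Wasserstein distance from $\nu$ is then at most $(1-\gamma\tau)^j$ times the initial distance, plus $1.65\sqrt{\tau n}/\gamma$ (Dalalyan and Karagulyan 2019, theorem 1). The mode of $\nu$ is within $|\nabla R(z)|/\gamma$ of the origin, and the second moment about the mode is at most $n/\gamma$. So polynomially many steps from the origin suffice. Since $\nabla R$ is Lipschitz, Chebyshev's inequality shows that an average over polynomially many independent runs gives $\hat w$ to the stated accuracy.

Each of the three iterations is a contraction, for fixed Langevin noise in the last case. Polynomially small errors in $U$, in $f'$ and in the arithmetic therefore do no harm. QED.

Note that equation 6 finds the global maximum of the evidence from any starting point. The condition for this does not involve $y$.

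## 4 ABOVE THE THRESHOLD

The condition in theorem 1 might appear to be a limitation of the algorithms used there. To show that it is not, we first check that all three functions $F$ are close to their $F_0$ when $I-A$ has low rank.

**Lemma 2:** *Assume that $U$ has $n$ columns and operator norm at most $\sqrt{\rho'}$, where $\rho'<1$. There is a $K$, depending only on $\rho'$, such that for all three calculations and all $0<\theta\le(1-\rho')/2$,*
$$0\le F(z)-F_0(z)\le K\theta|z|^2+\tfrac n2\ln(1/\theta).$$

**Proof:** For the MAP estimate $F=F_0$.

For the evidence, let $S$ be the diagonal matrix with entry $s_i$ on group $i$. The gaussian integral in expression 4 equals
$$\max_g\Big[\tfrac12\sum_is_i|(z+Ug)_i|^2-|g|^2/2\Big]-\tfrac12\ln\det(I-U^TSU).$$
The determinant term lies between 0 and $\frac n2\ln\frac1{1-\rho'}$. Maximizing over $s$ gives the claim.

For the mean, put $H(g)=R(z+Ug)$. At a maximizer $g_*$ in $F_0$ we have $\nabla H(g_*)=g_*$. Convexity gives $H(g)\ge H(g_*)+g_*\cdot(g-g_*)$, and lemma 1(b) then gives $F\ge F_0$. In the other direction,
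$$F\le\max_g\big[H(g)-(1-\theta)|g|^2/2\big]+\tfrac n2\ln(1/\theta).$$
At the maximizer, comparison with $g=0$ and equation 3 give
$$(1-\theta)|g|^2\le2H(g)-2H(0)\le\big(|z|+\sqrt{\rho'}\,|g|\big)^2 .$$
Hence $|g|^2\le K|z|^2$, and the maximum is at most $F_0+K\theta|z|^2$. QED.

**Theorem 2:** *Take any of the three calculations, and assume that $\rho\sigma>1$. There is an $\varepsilon_0>0$ such that it is NP-hard, on $\mathcal D_\kappa$, to find a vector within $\varepsilon_0\sqrt N$ of an answer. For the evidence it is also NP-hard to find an $\alpha$ which brings the bracket in equation 1 within $\varepsilon_0N$ of its maximum.*

**Proof:** Take a 3-regular graph with $n$ vertices and adjacency matrix $\Gamma$, whose largest independent set has $\iota n$ vertices. There is an absolute constant such that estimating $\iota$ to within that constant is NP-hard (Chlebík and Chlebíková 2006). We reduce from this problem. None of the constants chosen below depends on the graph.

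*Two phases.* Choose a rational $c$ with $1/\rho<c<\sigma$. The function $cx^2/2-f(x)$ is not convex, and it grows quadratically because $c>1$. Take a point at which it lies above its convex envelope, and let $b_0$ be the slope of a supporting line of the envelope there. That line touches the function on both sides of the point. So for a suitable constant $c_0$,
$$\psi(x)=cx^2/2-f(x)-b_0x+c_0$$
is nonnegative and has at least two zeros. Let $x_-<x_+$ be its extreme zeros, and put $\Delta=x_+-x_-$.

*The input.* Fix a tolerance $\omega>0$. We will choose a small rational $\lambda>0$, with $c-3\lambda>1/\rho$, and then a large integer $M$. Give each vertex $M$ groups of weights, so that $k=nM$. Let $B$ be the $N\times n$ matrix whose column $a$ has a 1 at the first weight of each group of vertex $a$, and zeros elsewhere. Thus $B^TB=MI$. Put
$$J=(cI+\lambda\Gamma)^{-1},\qquad A=I-BJB^T/M,\qquad c'=c+3\lambda,\qquad z(b)=(b/c')B\mathbf 1 .$$
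The matrix $J$ is positive definite, with norm at most $\rho'=1/(c-3\lambda)<\rho$. So $A$ is positive definite, and its spectrum lies in $[1/\kappa,1]$.

For rational $b$, the pair $(A,z)$ comes from a rational $(X,y)$ which can be found in polynomial time. Gaussian elimination writes $A$ as a sum of terms $rvv^T$, with $v$ a rational vector and $r$ a positive rational. Each $r$ is a sum of polynomially many rational squares, by binary expansion of its numerator times its denominator. This gives the rows of $X$, and we take $y=XA^{-1}z$.

*The value of $F$.* Take $U=BJ^{1/2}/\sqrt M$ and substitute $z+Ug=Bx$ in $F_0$. Using $J^{-1}\mathbf 1=c'\mathbf 1$, we get
$$\frac{F_0(z(b))}k+\frac{b^2}{2c'}=\frac1n\max_{x\in\mathbf R^n}\Big\{\sum_a\big[f(x_a)-cx_a^2/2+bx_a\big]-\lambda\sum_{\text{edges }aa'}x_ax_{a'}\Big\}. \tag{7}$$
For $0\le t\le1$ put
$$b(t)=b_0+\lambda(3x_-+\Delta t),\qquad Q_t(x)=(3x_-+\Delta t)\sum_ax_a-\sum_{\text{edges}}x_ax_{a'} .$$
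At $b=b(t)$, the right side of equation 7 is $c_0+n^{-1}\max_x[\lambda Q_t(x)-\sum_a\psi(x_a)]$.

The function $Q_t$ is affine in each coordinate. So its maximum $Q_t^*$ on $[x_-,x_+]^n$ is attained at a corner $x=x_-\mathbf 1+\Delta\chi$, with $\chi\in\{0,1\}^n$. At a corner every $\psi(x_a)$ is zero, and
$$Q_t=\tfrac32nx_-^2+n\Delta tx_-+\Delta^2\Big(t\sum_a\chi_a-\sum_{\text{edges}}\chi_a\chi_{a'}\Big).$$
If both ends of an edge are chosen, dropping one of them does not decrease the last bracket. Its maximum is therefore $t\iota n$, and
$$Q_t^*/n=\tfrac32x_-^2+\Delta t\,(x_-+\Delta\iota).$$

For general $x$, let $e_a$ be the distance from $x_a$ to $[x_-,x_+]$. Since the degrees are 3, we have $Q_t(x)\le Q_t^*+K_1\sum_a(e_a+e_a^2)$, where $K_1$ depends only on $x_\pm$. The function $\psi$ is continuous, is positive outside $[x_-,x_+]$, and grows quadratically. So for small enough $\lambda$,
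$$\lambda K_1(e_a+e_a^2)\le\psi(x_a)+\lambda\omega\quad\text{for every value of }x_a .$$
Fix such a $\lambda$. Then $\max_x[\lambda Q_t-\sum_a\psi(x_a)]$ lies between $\lambda Q_t^*$ and $\lambda Q_t^*+\lambda\omega n$.

Next apply lemma 2 with $\theta=1/M$. Since $|z(b(t))|^2=O(k)$, it gives $0\le(F-F_0)/k=O(M^{-1}\ln M)$. Choose $M$ so that this is at most $\lambda\omega$. The convex function $\Psi(b)=F(z(b))/k+b^2/(2c')$ then satisfies
$$0\le\Psi(b)-\text{const}-(x_-+\Delta\iota)\,b\le2\lambda\omega\qquad\text{for }b(0)\le b\le b(1). \tag{8}$$

*Reading off $\iota$.* The interval in equation 8 has length $\lambda\Delta$. For the input, take a rational $b$ in its middle third. For any answer $\hat w$, the number $(\hat w\cdot B\mathbf 1/k+b)/c'$ is a subgradient of $\Psi$ at $b$. It lies between the slopes of the chords from $b$ to the two ends of the interval. Hence
$$\Big|\frac{\hat w\cdot B\mathbf 1/k+b}{c'}-x_--\Delta\iota\Big|\le\frac{6\omega}\Delta . \tag{9}$$
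Moving $\hat w$ by $\varepsilon_0\sqrt N$ changes $\hat w\cdot B\mathbf 1/k$ by at most $\varepsilon_0\sqrt d$. So for small $\omega$ and $\varepsilon_0$, an approximate answer determines $\iota$ to the required accuracy. Fixed rational approximations to $x_\pm$ suffice for this step.

Finally, suppose that $\alpha$ is within $\varepsilon_0N$ of optimal in equation 1, and put $w=E[w\mid\alpha,y]$. Then $F(z')\ge F(z)+w\cdot(z'-z)-\varepsilon_0N$ for all $z'$. If $\varepsilon_0d\le\lambda\omega$, the chord argument gives equation 9 for $w$, with 9 in place of 6. QED.

The proof shows that a single prediction is hard to approximate, namely the one at a test point where the basis functions take the values $B\mathbf 1/k$.

For the posterior mean, it is not important that the prior came from a hyperparameter.

**Theorem 3:** *Let the weights be i.i.d. with any probability distribution $\pi$ on $\mathbf R$. Theorems 1 and 2 hold for the posterior mean, with $\sigma=\sup_x{\rm Var}(w\mid w+\xi=x)$, where $\xi$ is standard gaussian. If $\pi$ is log-concave, the posterior mean is tractable, in the sense of theorem 1, whenever the spectrum of $A$ is confined to a fixed compact interval in $(0,\infty)$. If $\pi$ is not log-concave, there is such an interval for which it is NP-hard to approximate.*

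**Proof:** Take $f(x)=\ln\int e^{xw-w^2/2}\pi(dw)$ and $R(v)=\sum_if(v_i)$. Then $f$ is convex, $f\le x^2/2$, and $f''$ is the conditional variance. Only lemma 2 needs a change, because $f$ may now be negative. Since $f$ is bounded below by an affine function, the lemma holds with $N+|z|^2$ in place of $|z|^2$, and with $K$ depending on $\pi$. That is enough for theorem 2.

Up to a constant, $f(x)-x^2/2$ is the log density of $w+\xi$. So with upper spectral bound $\Lambda$, we have $\sigma\le1$ exactly when $w+\xi/\sqrt\Lambda$ has a log-concave law. If $\pi$ is log-concave this holds for all $\Lambda$, and $\rho\sigma<1$ for every finite $\kappa$. Otherwise it fails for all large $\Lambda$, since weak limits of log-concave laws are log-concave. Fix such a $\Lambda$ which is a perfect square. Then $\rho\sigma>1$ for a large finite $\kappa$. QED.

## 5 EVIDENCE VERSUS THE EXACT CALCULATION

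By theorems 1 and 2, each calculation has a critical condition number
$$\kappa^*=\frac\sigma{\sigma-1},$$
where $\kappa^*=\infty$ if $\sigma\le1$, and $\kappa^*=1$ if $\sigma=\infty$. Comparing the calculations is now a problem in one variable. Throughout this section $q=\alpha/(1+\alpha)=1-s$.

In practice the evidence is usually maximized with a flat $h$.

**Theorem 4:** *Let $h$ be constant for $\alpha_-\le\alpha\le\alpha_+$ and zero elsewhere, where $0\le\alpha_-<\alpha_+\le\infty$. Then for every group size $d$,*
$$\kappa^*_{\rm ev}=2+1/\alpha_+ .$$
*Moreover, suppose there are no cut-offs and $\kappa\le2$. Then for every input in $\mathcal D_\kappa$, the log evidence is strictly concave in the variables $t_i=(1+\alpha_i)/(1+2\alpha_i)$. In particular it has only one local maximum.*

**Proof:** By equation 2, $f(x)=\max_q[\frac d2\ln q+(1-q)x^2/2]$ up to a constant. The maximizer is the point of $[q_-,q_+]$ nearest to $d/x^2$, and $f'(x)=(1-q)x$ is continuous. Where a cut-off is active, the slope of $f'$ is at most 1. Between the cut-offs $f'(x)=x-d/x$, which has slope $1+d/x^2=1+q$. So $\sigma=1+q_+$, and $\kappa^*=1+1/q_+=2+1/\alpha_+$.

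For the second claim, $s_i=2-1/t_i$ with $\frac12\le t_i<1$. The expression in braces in equation 5 becomes
$$\frac d2\sum_i\ln\frac{1-t_i}{t_i}\ -\ \sum_i\frac{\|Y_i\|^2}{2t_i}\ +\ \big[\|Y\|^2-D(\mu,V)\big].$$
The middle term, with its sign, is jointly concave in $(t,\mu,V)$. The last term is concave because $U^TU\preceq I/2$. Maximizing these two terms over $(\mu,V)$ leaves a concave function of $t$. The second derivative of $\ln[(1-t)/t]$ is $t^{-2}-(1-t)^{-2}$, which is negative for $t>\frac12$. So the first term is strictly concave. QED.

Thus sparse Bayesian learning with known noise has no false maxima when the Gram matrix has condition number at most 2. For any fixed bound above 2, it is NP-hard even to come within a factor $e^{-\varepsilon_0N}$ of the maximal evidence. The threshold does not depend on $\alpha_-$, so the difficulty remains even when $\alpha$ is known in advance to within one per cent.

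Now compare this with the exact calculations.

**Theorem 5:** *(a) Whenever the exact MAP estimate is defined, $\sigma_{\rm mean}\le\sigma_{\rm MAP}$. Hence $\kappa^*_{\rm MAP}\le\kappa^*_{\rm mean}$.*

*(b) Assume that $\ln(1+1/\alpha)$ has a log-concave density under the hyperprior, and let $\alpha_+\le\infty$ be the upper end of the support of $\alpha$. Then $\kappa^*_{\rm mean}>2+1/\alpha_+$ for every $d$.*

*(c) Let $d=1$, and let $\alpha$ be uniform on $[\alpha_-,\alpha_+]$, with $0<\alpha_-<\alpha_+\le2\alpha_-$. Then $\sigma_{\rm mean}\le\sigma_{\rm MAP}\le1/(1+2\alpha_-/9)<1$.*

*(d) Let $\alpha$ be uniform on $(0,\alpha_+]$. Then for every $d$, both $\kappa^*_{\rm mean}$ and $\kappa^*_{\rm MAP}$ tend to 1 as $\alpha_+\to\infty$.*

**Proof:** (a) Assume that $\sigma_{\rm MAP}<\infty$. Up to a constant, $f_{\rm MAP}(|z|)$ is the convex conjugate $\Phi^*$ of $\Phi(w)=|w|^2/2-\ln p(w)$, and it is differentiable. Given $w$, let $z$ be a subgradient of $\Phi^{**}$ at $w$. Then $w=\nabla\Phi^*(z)$, so $w$ is the maximizer defining $\Phi^*(z)$, and $\Phi(w)=\Phi^{**}(w)$. Thus $\Phi$ is convex. Since $\nabla\Phi^*$ is $\sigma_{\rm MAP}$-Lipschitz, $\Phi$ is strongly convex with constant $1/\sigma_{\rm MAP}$. By the inequality of Brascamp and Lieb (1976), every density proportional to $e^{z\cdot w-\Phi(w)}$ then has covariance at most $\sigma_{\rm MAP}I$. That covariance is the Hessian of $f_{\rm mean}(|z|)$.

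(b) Put $u=x^2$. Let $E_u$ and ${\rm Var}_u$ refer to the hyperprior tilted by $q^{d/2}e^{-uq/2}$. Equation 2 gives
$$f''_{\rm mean}(x)=1-E_uq+u\,{\rm Var}_u\,q .$$
We use a monotonicity argument familiar from minimax estimation (Faith 1978). Let $\varphi$ be the log-concave prior density of $\ln q$. Under the tilted law, $v=\ln(uq)$ has density proportional to $\varphi(v-\ln u)\exp(dv/2-e^v/2)$. This family has a monotone likelihood ratio in $u$, so $uE_uq=E_ue^v$ is nondecreasing. Differentiating gives $u\,{\rm Var}_u\,q\le2E_uq$. Also $E_uq$ decreases in $u$. Therefore
$$f''_{\rm mean}\le1+E_uq\le1+E_0q<1+q_+ .$$

(c) Put $u=\alpha_-w^2$ and $\tau=\alpha/\alpha_-$. Then
$$-(\ln p)''(w)=\alpha_-\,[E\tau-u\,{\rm Var}\,\tau],$$
where $\tau$ has density proportional to $\tau^{1/2}e^{-u\tau/2}$ on $[1,\alpha_+/\alpha_-]\subset[1,2]$. We show that $u\,{\rm Var}\,\tau\le7/9$ for all $u$.

For $u\le1$, use ${\rm Var}\,\tau\le1/4$.

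For $1\le u\le7$ the density is nonincreasing. So $\tau-1$ is the product of a uniform variable on $[0,1]$ and an independent $Z\in[0,1]$. This gives ${\rm Var}\,\tau\le EZ/3-(EZ)^2/4\le1/9$.

For $u\ge7$ the log density falls at rate at least $(u-1)/2$, so the hazard rate is at least $(u-1)/2$. Thus $\tau$ is a function of a standard exponential variable with Lipschitz constant $2/(u-1)$. This gives $u\,{\rm Var}\,\tau\le4u/(u-1)^2\le7/9$.

Since $E\tau\ge1$, we get $\Phi''\ge1+2\alpha_-/9$. This bounds $\sigma_{\rm MAP}$, and part (a) bounds $\sigma_{\rm mean}$.

(d) Before normalization,
$$e^{f_{\rm mean}(x)}=\frac1{\alpha_+}\int_0^{\alpha_+}q^{d/2}\exp\Big[\frac{x^2}{2(1+\alpha)}\Big]d\alpha .$$
Take $x=\sqrt{2\ln\alpha_+}$. Splitting the integral at $\alpha=1$ and $\alpha=x^2$ bounds the right side by $1+x^2\alpha_+^{-1/2}+\sqrt e$. So $f(x)\le O(1)$. Also $f(x-1)\ge f(0)\ge-O(1)$. Keeping only $\alpha\le(x+1)^{-2}$ in the integral gives $f(x+1)\ge x-O(\ln x)$. Hence
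$$\sigma_{\rm mean}\ge f(x+1)-2f(x)+f(x-1)\to\infty .$$
Part (a) gives the same for $\sigma_{\rm MAP}$. QED.

For a concrete case, give each weight its own $\alpha$, uniform on $[1,2]$. The scalar rules of the exact calculations involve only one-dimensional integrals and a strongly convex scalar problem, so they are easy to evaluate. By part (c), both exact calculations take polynomial time on all of $\mathcal D_\infty$, including problems with more weights than data. By theorem 4, the evidence approximation for the same model is NP-hard as soon as $\kappa>5/2$. Here Wolpert's contention holds in a strong form.

Part (b) shows that an advantage for the exact mean is not peculiar to narrow hyperpriors. It applies, for example, to the density $(1+\alpha)^{-2}$ on $(0,\infty)$. For every hyperprior it covers, there is a range of $\kappa$ in which the exact mean is tractable while maximizing the evidence over the support of the hyperprior is NP-hard.

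Part (d) concerns the hyperprior that Wolpert himself examined, flat from zero to a large cut-off, now used for each of many groups. Here the comparison goes the other way. Fix any $\kappa$ strictly between 1 and 2. The evidence estimate is tractable for every cut-off, while both exact calculations are NP-hard once the cut-off is large enough.

## 6 CONCLUDING REMARKS

Neither integrating nor optimizing the hyperparameters is cheaper in general. Nor does a closed-form posterior settle the matter: by theorem 5(a), its peak becomes hard to find no later than its mean does. In the models considered here, the worst-case cost is decided by how steeply the estimate of one group can respond to the data for that group. That slope can be calculated before any data are seen.

These results have definite limits. The basis functions are fixed and the noise level is known. The hardness results need a growing number of hyperparameters. The boundary case $\rho\sigma=1$ is not treated, apart from the concavity statement in theorem 4. Finally, the hard inputs are chosen adversarially. The appendix removes the adversary from the noise, at the price of a larger condition number. It remains open where the thresholds lie when the true weights are also drawn from the prior.

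## Appendix

This appendix proves hardness for outputs which come from a true weight vector and gaussian noise of the assumed variance. Let $d=1$, and let $\xi$ be standard gaussian. Put $\bar f(x)=Ef(x+\xi)$ and $\bar\sigma=\sup\bar f''$. Outputs are supplied to polynomially many bits.

**Theorem A.1:** *Take any of the three calculations with $d=1$, and assume that $\rho\bar\sigma>1$. There are constants $w_*$ and $\varepsilon_0>0$ with the following property. Suppose a randomized polynomial-time algorithm is given any design $X$ allowed in $\mathcal D_\kappa$, together with $y=w_*X\mathbf 1$ plus standard gaussian noise. If it always comes within $\varepsilon_0\sqrt N$ of an answer with probability at least 2/3, then ${\rm NP}\subseteq{\rm BPP}$. For the flat evidence without cut-offs, the assumption holds for all $\kappa\ge15$.*

**Proof:** The function $\bar f$ is convex, and $0\le\bar f(x)\le(x^2+1)/2$. Carry out the construction in the proof of theorem 2 with $\bar f$ in place of $f$. Write $\bar F_0(b)$ for the resulting value of $F_0(z(b))$. The analysis of equation 7 applies to it unchanged.

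Since $A\mathbf 1=(1-1/c')\mathbf 1$, the choice $w_*=b/(c'-1)$ gives
$$X^Ty=z(b)+\xi+e,\qquad e=(A^{1/2}-I)\xi ,$$
where $\xi$ is now standard gaussian in $\mathbf R^N$. The matrix $A^{1/2}-I$ has rank $n$ and norm at most 1, so $E|e|^2\le n$.

Let $G$ be the standard gaussian distribution function. Let $G_a$ be the empirical distribution function of the $M$ coordinates $\xi_{aj}$ belonging to vertex $a$. Put
$$T_a=\int(1+|v|)\,|G_a(v)-G(v)|\,dv .$$
Below, $K$ denotes constants independent of $n$ and $M$. Minkowski's inequality gives $ET_a^2\le K/M$. So by Markov's inequality, with probability at least 0.9,
$$|\xi|^2\le KN,\qquad|e|^2\le Kn,\qquad\sum_aT_a^2\le Kn/M .$$

On this event we claim that, for every $b'\in[b(0),b(1)]$,
$$\big|F(z(b')+\xi+e)-\bar F_0(b')\big|\le KN/\sqrt M . \tag{10}$$
By lemma 2 with $\theta=1/M$, we may replace $F$ by $F_0$. In both $F_0$ and $\bar F_0$, substitute $z(b')+Ug=Bx$. The comparison with $g=0$ used in lemma 2 shows that both maximizers satisfy $|g|^2\le KN$, and hence $|x|^2\le Kn$. So it suffices to compare the two objectives at such $x$.

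By equation 3 and the Cauchy-Schwarz inequality, deleting $e$ changes the objective by at most $K\sqrt{nN}=KN/\sqrt M$. Integration by parts and equation 3 give
$$\Big|\frac1M\sum_jf(x_a+\xi_{aj})-\bar f(x_a)\Big|\le2(1+|x_a|)\,T_a .$$
Multiply by $M$, sum over $a$, and use the Cauchy-Schwarz inequality again. The total is at most $KN/\sqrt M$, which proves equation 10.

Choose $M$ so that $K/\sqrt M\le\lambda\omega$. For fixed noise, the function $F(z(b')+\xi+e)/N+b'^2/(2c')$ is convex in $b'$. It satisfies equation 8 with lower bound $-\lambda\omega$ in place of 0. So equation 9 holds with 9 in place of 6. The algorithm therefore estimates $\iota$ to the required accuracy with probability at least $2/3-0.1>1/2$. Taking the median of repeated trials gives ${\rm NP}\subseteq{\rm BPP}$.

For the flat evidence without cut-offs, $f''(v)=1+v^{-2}$ when $|v|>1$, and $f''(v)=0$ when $|v|<1$. Let $v$ be gaussian with mean 3 and variance 1. Then $r=P(|v|>1)>0.977$ and $Ev^2=10$. The Cauchy-Schwarz inequality gives
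$$\bar\sigma\ge\bar f''(3)\ge r+r^2/10>15/14 .$$
QED.
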